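# A Composition-Free Proof of the RM² Theorem under Shuffle Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RM² protocol of Luo, Yu, Dong, Xu, Yang and Yi runs the matrix mechanism in the shuffle model, with one real message per user for every DAG query strategy. Its published proof depends on a privacy theorem for scalar binomial noise, two composition theorems and an intermediate protocol. We replace all of these by one short lemma, whose only tool is a Chernoff bound. Two matrix identities then give the privacy and message bounds.

For $\delta\le1/2$ and noise rates $p\le 1/2$, the proof covers the original rate when the per-query budget is at most 1, and a constant multiple of it for any constant budget. The advanced-composition rate is covered for $\varepsilon\le2\ln(2/\delta)$. Mean squared errors match those of the matrix mechanism within a constant factor. So does the maximum error, at constant failure probability, when $\ln Q=O(np)$, where $Q$ counts the strategy queries and $n$ the users. We show that this last condition cannot be dropped.

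## 1 Introduction

In the *central model* of differential privacy (DP), a curator sees the data and publishes noisy answers. In the *shuffle model* there is no curator. Users send anonymous messages, and the multiset of all messages must be private. The main cost is the number of messages.

The *matrix mechanism* [9] answers a workload of counting queries in the central model by perturbing a second set of queries $A$, the *query strategy*. A direct shuffle implementation makes each user report to every query containing her value, which takes up to $k=\|A\|_1$ messages. Luo et al. [10] avoid this with their protocol RM². Their main result has two parts:

- **[10, Theorem 4.1].** Every invertible transformation that turns the queries and their signed noise into a 0-1 matrix gives a private protocol. Its error is that of the matrix mechanism up to constants, and its message count can be read from the matrix.
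- **[10, Theorem 4.2].** A DAG strategy with $Q$ nodes and $E$ edges has such a transformation with at most $1+p(Q+E)$ expected messages per user, where $p$ is the noise rate.

The proof in [10] is brief because its work lies in imported results. It takes the privacy of scalar binomial noise and applies basic or advanced composition, depending on $k$. This proves a straw-man protocol private, and the conclusion is then transferred to RM².

### 1.1 Our Contributions

1. In Section 3 we prove privacy for all queries at once. Suppose that one step in some direction lowers the probability of a noise vector by a factor $e^{\varepsilon}$. Then many steps in the opposite direction raise it by a factor of about $1/\delta$. Since probabilities sum to 1, such vectors are rare. The argument needs no division of the budget, no composition theorem, and no concentration bound for the privacy loss.
2. In Section 4 we derive both parts of the main result, for all the strategies and transformations allowed in [10]. Privacy holds for every $\varepsilon>0$ and $0<\delta\le1/2$ under condition (2) on $p$. Corollary 4.1 checks (2) for the rates of [10], in the ranges given in the abstract. We also prove the error comparison for whole workloads, which [10] infers from the one-query case. For the maximum error this requires a bound on $Q$, and we assume $\ln Q=O(np)$.
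3. In Section 5 we use the lower noise rate that the lemma permits. For $\varepsilon\le1$ and sufficiently many users, it improves the small-domain range query bounds stated in [10].

### 1.2 Related Work

The protocol, the DAG condition, and the choice of signs and transformation are all due to [10]. Changing basis to make correlated noise messages independent appears earlier in Ghazi et al. [7].

Binomial noise was introduced in [5] and analyzed for the shuffle model in [6, 11]. Cheu et al. [3] treat vectors through advanced composition. Agarwal et al. [1] obtain an $\ell_2$-type guarantee directly, with a sharper leading constant than ours, a longer proof, and additional terms that depend on the dimension. Dagan and Kur [4] study continuous noise by expanding the privacy loss to second order and applying a concentration inequality.

Our lemma is a discrete, local version of a known principle: if a log-density has bounded curvature, its gradient is sub-Gaussian. See Negrea [12] and Altschuler and Chewi [2]. Our error comparison is the standard symmetrization argument [8].

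## 2 Preliminaries

### 2.1 Notation

Each of $n$ users holds an element of $[B]=\{1,\dots,B\}$ or the empty value $\perp$. The histogram of their values is $x\in\mathbb N^B$. For a 0-1 matrix $S$, let $\|S\|_1$ be its largest column sum and $\mathrm{ones}(S)$ its number of ones. We write $g$ for a standard Gaussian vector.

### 2.2 Differential Privacy

Two datasets are *neighbors* if they differ in one user's value. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal M(v)\in Y]\le e^\varepsilon\Pr[\mathcal M(v')\in Y]+\delta$$
for all neighbors $v,v'$ and all sets $Y$. A fixed function of such a mechanism is again $(\varepsilon,\delta)$-DP, as one sees by taking preimages. A protocol is $(\varepsilon,\delta)$-*shuffle-DP* if its multiset of messages is $(\varepsilon,\delta)$-DP. Throughout, $\varepsilon>0$ and $0<\delta\le1/2$.

The privacy proof uses one outside fact, the Chernoff bound. For a binomial variable $Z$ and $0<\eta<1$,
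$$\Pr[Z<(1-\eta)\mathbb EZ]\le e^{-\eta^2\mathbb EZ/2}.$$

### 2.3 Counting Queries and the Matrix Mechanism

A workload is a 0-1 matrix $W$ with $B$ columns, and its answer is $Wx$. A query strategy for $W$ is a nonzero $A\in\{0,1\}^{Q\times B}$ with $MA=W$, where $M=WA^+$ and $A^+$ is the pseudoinverse. Put $k=\|A\|_1$. The matrix mechanism outputs $M(Ax+\sigma g)$, so its error vector is $\sigma Mg$.

In [10], each query receives one of the budgets
$$(\varepsilon',\delta')=\Big(\frac\varepsilon k,\frac\delta k\Big)\quad\text{(basic)},\qquad(\varepsilon',\delta')=\Big(\frac{\varepsilon}{\sqrt{2k\ln(2/\delta)}},\frac\delta{2k}\Big)\quad\text{(advanced)}.$$
The Gaussian variance and the binomial noise rate are then
$$\sigma^2=\frac{2\ln(1.25/\delta')}{\varepsilon'^2},\qquad p_0=\frac{32\ln(2/\delta')}{\varepsilon'^2n}.\tag{1}$$
We consider the advanced budget only for $\varepsilon\le2\ln(2/\delta)$. Beyond that range the advanced composition theorem does not justify it, because its term $k\varepsilon'(e^{\varepsilon'}-1)$ already exceeds $\varepsilon$.

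We use (1) only to compare with [10]. Our own analysis applies to every *admissible* $p$, meaning that
$$n\min(p,1-p)\ \ge\ \lambda:=32\max\left\{\frac{k\ln(2/\delta)}{\min(\varepsilon,\varepsilon^2)},\ \ln\frac{2k}\delta\right\}.\tag{2}$$
For $\varepsilon\le1$ this is simply $\lambda=32k\ln(2/\delta)/\varepsilon^2$.

## 3 Binomial Noise on Many Counting Queries

**Lemma 3.1.** *Let $p$ be admissible, and let $z$ have $Q$ independent $\mathrm{Bin}(n,p)$ coordinates. Let $d\in\{-1,0,1\}^Q$ have at most $2k$ nonzero entries. Then for every $Y\subseteq\mathbb Z^Q$,*
$$\Pr[z\in Y]\le e^\varepsilon\Pr[z\in Y+d]+\delta.$$

*Proof.* The value of $\lambda$ is the same for all $\varepsilon\ge k$, so we may assume $\varepsilon\le k$. Let $F(y)=\Pr[z=y]$.

Call $y\in\{0,\dots,n\}^Q$ *typical* if $y_j$ and $n-y_j$ are at least $9\lambda/16$ whenever $d_j\ne0$. Both $z_j$ and $n-z_j$ are binomial with mean at least $\lambda$. The Chernoff bound with $\eta=7/16$ therefore gives
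$$\Pr[z\text{ is not typical}]\le4k\,e^{-3\lambda/32}\le4k\,(\delta/2k)^3\le\delta/8.$$

Call $y$ *bad* if it is typical and $F(y)>e^\varepsilon F(y+d)$. Starting at a bad $y$, take $r=\lfloor\varepsilon\lambda/(16k)\rfloor\le\lambda/16$ steps in direction $-d$. At every point $w$ of this walk, $w_j$ and $n-w_j$ are at least $\lambda/2>1$ whenever $d_j\neq0$. So $F(w)$ and $F(w\pm d)$ are positive, and the binomial formula gives
$$\frac{F(w)}{F(w+d)}\bigg/\frac{F(w-d)}{F(w)}=\prod_{j:\,d_j\ne0}\Big(1+\frac1{w_j}\Big)\Big(1+\frac1{n-w_j}\Big)\le e^{8k/\lambda}.$$
Thus the ratio $F(w)/F(w+d)$ starts above $e^\varepsilon$ and falls by a factor of at most $e^{8k/\lambda}$ per step. Since $8kr/\lambda\le\varepsilon/2$, each of the $r$ steps multiplies $F$ by at least $e^{\varepsilon/2}$. The map $y\mapsto y-rd$ is injective, so
$$\Pr[z\text{ is bad}]\le e^{-r\varepsilon/2}\sum_{y\text{ bad}}F(y-rd)\le e^{-r\varepsilon/2}.$$
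By (2),
$$\frac{r\varepsilon}2\ge\frac{\varepsilon^2\lambda}{32k}-\frac\varepsilon2\ge\max(1,\varepsilon)\Big(\ln\frac2\delta-\frac12\Big)\ge\ln\frac2\delta-\frac12 .$$
Hence $\Pr[z\text{ is bad}]\le\sqrt e\,\delta/2<7\delta/8$.

Outside a set of probability at most $\delta$, we therefore have $F(y)\le e^\varepsilon F(y+d)$. Summing over $y\in Y$ completes the proof. □

## 4 Real Messages Reduction Mechanism

The three-query example of [10] shows how the lemma is used.

**Example 4.1.** For the queries $x_1$, $x_2$ and $x_1+x_2$, the analyzer of RM² receives the counts
$$t=(x_1+z_1,\ x_2+z_2,\ z_1+z_2+z_3).$$
Put $y=z+(x_1,\ x_2,\ -x_1-x_2)$. Then $t=(y_1,\ y_2,\ y_1+y_2+y_3)$ is a fixed function of $y$. Changing one user only translates $y$, as in Lemma 3.1. △

### 4.1 Mechanism Overview

Fix signs $c\in\{-1,+1\}^Q$ and put $D=\mathrm{diag}(c)$. Fix an invertible $T$ such that $A^{\mathrm S}=TA$ and $C^{\mathrm S}=TD$ are 0-1 matrices. The protocol RM² of [10] is as follows.

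- **Local randomizer.** User $u$, holding $v$, draws a vector $X_u$ of $Q$ independent $\mathrm{Ber}(p)$ bits. For each $i\in[Q]$, she sends $(A^{\mathrm S}e_v+C^{\mathrm S}X_u)_i$ copies of the label $i$. Here $e_v$ is the $v$-th unit vector and $e_\perp=0$.
- **Analyzer.** From the vector $t$ of label counts, it outputs $M(T^{-1}t-np\,c)$.

**Theorem 4.1.** *For all such $A$, $c$, $T$ and every admissible $p$, the following hold.*

1. *RM² is $(\varepsilon,\delta)$-shuffle-DP.*
2. *Each user sends at most $\|A^{\mathrm S}\|_1+p\cdot\mathrm{ones}(C^{\mathrm S})$ messages in expectation.*
3. *The error vector $\xi$ has mean zero and covariance $np(1-p)MM^{\top}$. For every norm,*
$$\mathbb E\|\xi\|\le\sqrt{6np+2\ln Q}\ \,\mathbb E\|Mg\|.$$

*Proof.* Let $z=\sum_uX_u$. Since $D^2=I$,
$$t=T(Ax+Dz)=TD\,(z+DAx).\tag{3}$$

*Privacy.* For neighboring datasets, $A(x-x')$ is the difference of two 0-1 vectors with at most $k$ ones each. Apply Lemma 3.1 with $d=DA(x-x')$ to the set $Y-DAx$. This gives
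$$\Pr[z+DAx\in Y]\le e^\varepsilon\Pr[z+DAx'\in Y]+\delta.$$
By (3), the multiset of messages is a fixed function of $z+DAx$, so it is private too.

*Messages.* The entries of $A^{\mathrm S}e_v$ sum to at most $\|A^{\mathrm S}\|_1$. Each one in $C^{\mathrm S}$ contributes a message with probability $p$.

*Error.* By (3), $\xi=MD(z-\mathbb Ez)$, which gives the mean and covariance. For the norm bound we modify the noise three times. By Jensen's inequality, none of the modifications decreases the expected norm of the error.

- Replace $\mathbb Ez$ by an independent copy $z'=\sum_uX'_u$, and condition on which bits differ from their copies. Coordinate $j$ of $D(z-z')$ is now a sum of $K_j$ uniform signs, where $K_j$ counts the users whose $j$-th bits differ. All these signs are independent.
- Multiply each sign by an independent copy of $\sqrt{\pi/2}\,|g_1|$, which has mean 1. The coordinates become independent centered Gaussians with variances $\pi K_j/2$.
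- Add independent centered Gaussians to raise every variance to $\pi K/2$, where $K=\max_jK_j$.

It follows that $\mathbb E\|\xi\|\le\sqrt{\pi\,\mathbb EK/2}\ \mathbb E\|Mg\|$. Each $K_j$ is $\mathrm{Bin}(n,2p(1-p))$, so
$$e^{\mathbb EK}\le\sum_j\mathbb Ee^{K_j}\le Q\,e^{2(e-1)np}.$$
Hence $\pi\,\mathbb EK/2\le6np+2\ln Q$. □

We now substitute the parameters of [10]. To pass from expectations to failure probabilities, we use a textbook fact: for any centered Gaussian vector $G$ and any norm, $\mathbb E\|G\|$ is at most an absolute constant times the median of $\|G\|$ [8, Section 3.1].

**Corollary 4.1.** *Take $\sigma$ and $p_0$ from (1), with either budget of Section 2.3. Put $\gamma=\max(1,\varepsilon')$ and $p=\gamma^2p_0$, so that $p=p_0$ when $\varepsilon'\le1$. If $p\le1/2$, then $p$ is admissible and the following hold.*

1. *The mean squared error of every query is at most $25\gamma^2$ times that of the matrix mechanism.*
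2. *Suppose $\ln Q=O(np)$ and $0<\beta\le1/2$. If the matrix mechanism has maximum error at most $\alpha$ with probability at least $1-\beta$, then RM² has maximum error $O(\gamma\alpha/\beta)$ with probability at least $1-\beta$.*

*Proof.* Put $\theta=\min(\varepsilon',1)$, so that $np\ge32\ln(2k/\delta)/\theta^2$. The basic budget has $k\theta^2\le\min(k\varepsilon',k\varepsilon'^2)$, and the advanced budget has $k\theta^2\le\varepsilon^2/(2\ln(2/\delta))$. Both bounds are at most $\min(\varepsilon,\varepsilon^2)$. Together with $\theta\le1$, this gives (2).

Since $\delta'\le1/2$,
$$\frac{np}{\sigma^2}=\frac{16\gamma^2\ln(2/\delta')}{\ln(1.25/\delta')}\le25\gamma^2 .$$
Part 1 follows by comparing covariances. In part 2, the median of $\|\sigma Mg\|_\infty$ is at most $\alpha$, so its mean is $O(\alpha)$. Theorem 4.1 then gives $\mathbb E\|\xi\|_\infty=O(\gamma\alpha)$, and Markov's inequality finishes the proof. □

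*Remark 1.* With $\varepsilon$ and $\beta$ constant, as in [10], all the factors above are constants. No upper limits on $\varepsilon'$ or $p_0$ are stated there, but some are needed. By (3), the analyzer can recover $z+DAx$. Shifting one coordinate by 1 makes an endpoint of its range impossible, so privacy forces $\max(p,1-p)^n\le\delta$. This fails for $p=p_0$ when $\varepsilon'$ is very large or $p_0$ is close to 1.

*Remark 2.* The condition $\ln Q=O(np)$ holds whenever $Q\le n^{O(1)}$ and $\delta\le n^{-\Omega(1)}$. It is absent from [10], but the maximum-error comparison is false for unrestricted $Q$. Take $W=A=T=D=I$, $\varepsilon=1$, $\delta=1/n$, the basic budget, and $Q=\lceil p^{-n}\rceil$. With probability at least $1-1/e$ some $z_j$ equals $n$, giving an error of at least $n/2$. The matrix mechanism has maximum error $O(\sigma\sqrt{\ln Q})=O(n\sqrt{p\ln(1/p)})=o(n)$.

### 4.2 Finding $c$ and $T$

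Following [10], $A$ is a *DAG query strategy* if its rows are the nodes of a directed acyclic graph with these properties:

1. For each $v\in[B]$ there is one *base query*, the row $e_v^\top$.
2. Every other row is the sum of its children.
3. The graph has a proper two-coloring in which all base queries share a color.

Edges leaving base queries play no role, so we delete any. Let $E$ be the number of edges.

**Theorem 4.2.** *Every DAG query strategy has signs $c$ and an invertible $T$ such that $A^{\mathrm S}$ and $C^{\mathrm S}$ are 0-1 matrices, with $\|A^{\mathrm S}\|_1=1$ and $\mathrm{ones}(C^{\mathrm S})=Q+E$. With this choice, RM² sends at most $1+p(Q+E)$ messages per user in expectation.*

*Proof.* Let $N_{ij}=1$ if $j$ is a child of $i$, and $N_{ij}=0$ otherwise. Let $J$ be $A$ with its non-base rows set to zero. Property 2 says that $(I-N)A=J$.

Let $c$ be the coloring, with $+1$ on the base queries. Property 3 says that $DN=-ND$ and $DJ=J$. Set
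$$T=D(I-N)=(I+N)D.$$
The graph is acyclic, so $N$ is nilpotent and $T$ is invertible. The first expression for $T$ gives $TA=J$, which has a single one in each column. The second gives $TD=I+N$, a 0-1 matrix with $Q+E$ ones. □

## 5 Applications

For $\varepsilon\le1$, the rate $p=\lambda/n$ is smaller than the basic rate $p_0$ by a factor of at least $k$. We illustrate this with range queries.

**Corollary 5.1.** *Fix a dimension $m$. Let $B\ge2$ be a power of two, $\varepsilon\le1$, $k=(1+\log_2B)^m$ and $n\ge2\lambda$. With $p=\lambda/n$, RM² answers all range queries on $[B]^m$ under $(\varepsilon,\delta)$-shuffle-DP. Its expected maximum error and expected number of messages per user are, respectively,*
$$O\Big(\frac{\log^{m+1/2}B}{\varepsilon}\sqrt{\log\frac1\delta}\Big)\qquad\text{and}\qquad1+O\Big(\frac{\log(1/\delta)\log^mB}{\varepsilon^2}\cdot\frac{B^m}n\Big).$$

*Proof.* As in [10], let $A$ consist of all products of dyadic intervals. The children of a box are its two halves along its last non-singleton side. Color each box by the parity of the base-2 logarithm of its volume. This is a DAG strategy with $\|A\|_1=k$, $Q=(2B-1)^m$ and $E\le2Q$. Theorems 4.1 and 4.2 give privacy and the message count.

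Each range is a disjoint union of at most $(2\log_2B)^m$ such boxes. So $W=RA$ for a matrix $R$ whose rows have Euclidean norm $O(\log^{m/2}B)$. The rows of $M=RAA^+$ obey the same bound, because $AA^+$ is an orthogonal projection. There are at most $B^{2m}$ rows, so the Gaussian tail bound and a union bound give $\mathbb E\|Mg\|_\infty=O(\log^{(m+1)/2}B)$. Since $\ln Q\le k\le\lambda$, Theorem 4.1 multiplies this by $O(\sqrt\lambda)$. □

Compared with the bounds stated in [10, Corollaries 5.1 and 5.3], this saves a factor $\log^{m/2}B$ in error and a factor $\log^mB$ in noise messages.

## 6 Conclusions

The analyzer of RM² sees a fixed function of a translated binomial vector. A bound on the second differences of that vector's log-probabilities proves privacy for all queries together, and the DAG construction reduces to the identity $D(I-N)D=I+N$. We have not optimized the constant 32, which was chosen to match [10]. Finding the best constant that this argument allows is left open.
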